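# Deterministic release is optimal for a large dam with infinite-variance input or convex water costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a dam of capacity $L$ with compound Poisson input, damage costs proportional to $L$, and water costs that do not increase with the level. Earlier work optimized one parameter of a prescribed family of output distributions, under third-moment and Cramér-type conditions. Here the output distribution itself is the control, and only finite means are assumed. If the batch variance is infinite, or the limiting water cost is convex, then for all large $L$ there is exactly one optimal output distribution, and it is deterministic. In the remaining case the same holds in every class that has uniformly integrable second moments and contains the deterministic distributions with load near one. This restriction cannot be dropped: for a concave water cost and suitable damage costs, rare long closures of the outlet are strictly better. For inputs with finite variance or regular variation, we also find the asymptotics of the optimal load and cost, and an exact criterion for the sign of the limiting optimal drift.

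## 1. Introduction

### 1.1. The system and the control problem

Water enters a dam in batches, at the points of a Poisson process of rate $\lambda$. The batch sizes are independent copies of a positive integer-valued variable $\varsigma$ with $m=\mathsf E\varsigma<\infty$. While the dam is not empty, water leaves one unit at a time. The level, which includes the unit being released, is read at the start of each release. If it is at most $L$, the duration of the release has law $B$, called the *output law*. Otherwise it has a fixed law $B_2$ with load $\rho_2=\lambda m\int x\,dB_2(x)\in(0,1)$.

Let $p_1$ be the long-run fraction of time during which the dam is empty. As in the computations of [2], let $q_i$ and $p_2$ be the fractions of time spent on releases begun at level $i\le L$ and above $L$, respectively. The objective function is
$$J_L(B)=j_1Lp_1+j_2Lp_2+\sum_{i=1}^Lc_iq_i,\qquad j_1,j_2>0 .$$
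The water costs may depend on $L$. Throughout, $\bar c\ge c_1\ge\dots\ge c_L\ge0$ with $\bar c$ fixed, and $c_{\lceil xL\rceil}\to c(x)$ for almost every $x\in(0,1)$, where $c$ is nonincreasing.

Let $\mathcal B$ be the class of all laws on $[0,\infty)$ with finite positive mean. For $B\in\mathcal B$, let $\sigma$ be $\lambda m$ times a variable with law $B$. The load is $\rho=\mathsf E\sigma$, and $\delta=\rho-1$. The deterministic law with load $\rho$ is denoted by $D_\rho$. The problem is to minimize $J_L$ over $\mathcal B$.

### 1.2. Discussion of the study and related literature

Abramov [1] studied this problem for Poisson input without water costs, and added batches and water costs in [2]. The main result there, Theorem 3.7, concerns a prescribed family of output laws indexed by $C=\lim L\delta$. It assumes third moments, and a Cramér-type condition when $C<0$. It asserts that the optimal $C$ is unique, and that it is positive if $j_1>j_2\rho_2/(1-\rho_2)$.

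We extend this result in three directions.

- The minimum is taken over output laws, rather than over one parameter. Under the conditions of Section 3, the minimizer is identified as exactly deterministic for each large $L$.
- Batches may have infinite variance. The minimal cost is then unbounded, and the natural scale of $\delta$ is no longer $1/L$.
- We show that the shape of the water cost matters. Moment conditions on the output law are unnecessary for convex costs, but for concave costs they can exclude better controls.

The closest result on the choice of law is that of Miyazawa and Shanthikumar [11], who compare loss probabilities of finite batch queues in the convex order. Such a comparison handles the damage costs at a fixed load. It does not handle the water costs, because randomness can raise the level and so make water cheaper. Convexity of fluid losses in the output rate is proved in [9]. Stable limits for loss rates at zero drift are obtained in [3], and Mittag-Leffler heavy-traffic limits in [4].

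Our basic sequence is that of Takács [12], the discrete analogue of a scale function [10]. Lemma 2.2(i) is a form of Brown's "new worse than used" inequality [5]. Lemma 2.2(iii) is a quantitative form of a log-concavity property of convolution powers, as in [7]. We use no result of [1] or [2].

### 1.3. Organization of the paper

Section 2 gives exact formulae, and Section 3 states the main results. Sections 4 and 5 contain the asymptotic analysis of the stationary probabilities and of the objective function. The control problem is solved in Section 6. Section 7 treats linear and concave costs. The longer proofs are collected in Section 8.

## 2. Methodology of analysis

### 2.1. Exact formulae

We write $f_n$ for the coefficient of $z^n$ in $f(z)$. Introduce the probability generating functions
$$K(z)=\frac{1-\mathsf Ez^\varsigma}{m(1-z)},\qquad A_r(z)=e^{-r(1-z)K(z)},\qquad A(z)=\mathsf EA_\sigma(z).$$
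The last is that of the number $\xi$ of units arriving during a release with law $B$. Put
$$T(z)=\frac{1-A(z)}{1-z}=\sum_{k\ge0}\mathsf P(\xi>k)z^k,\qquad u=\frac1{1-T},\qquad v=zKu,$$
$$W=\frac u{1-z},\qquad V=\frac v{1-z},\qquad W^{(r)}=\frac{u^r}{1-z},\qquad h_n=\frac{u_n}{W_n}.$$
Thus $T(1)=\rho$, $V_n\le W_n$, and $u_0=1/A(0)\le e^\rho$ by Jensen's inequality. Superscripts $B$ and $D$ indicate the law when needed. Finally, let
$$\kappa=\frac{\rho_2}{1-\rho_2},\qquad a=j_1,\qquad b=\kappa j_2,\qquad \iota=\frac1{V_L},\qquad c_{L+1}=0 .$$

**Lemma 2.1.** *With $Z=1+\kappa+(\rho+\kappa\delta)V_L$, we have*
$$p_1=1/Z,\qquad p_2=\kappa(1+\delta V_L)/Z,\qquad q_i=\rho v_i/Z .$$

*Proof.* Since $\rho_2<1$, Foster's criterion shows that a cycle, consisting of an empty period and a busy period, has finite mean. Let $n_i$ be the mean number of releases begun at level $i$ in a cycle. Consider the sequence formed by $0$, the first batch, and the levels at the ends of releases. It crosses each edge $\{i,i+1\}$ equally often in both directions. Hence
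$$n_{i+1}(1-T_0)=\mathsf P(\varsigma>i)+\sum_{j=1}^in_jT_{i+1-j},\qquad 0\le i<L,$$
so $n_i=mv_i$ for $i\le L$. The mean number $n'$ of releases begun above $L$ satisfies $m+\rho mV_L+\rho_2n'=mV_L+n'$, because inflow equals outflow. The renewal reward theorem completes the proof. ∎

Consequently,
$$ZJ_L=L(a+b+b\delta V_L)+\rho\sum_{k=1}^L(c_k-c_{k+1})V_k.\tag{2.1}$$
We split $J_L=G+H$ into damage costs and water costs:
$$G=L\,\frac{a\iota+b(\iota+\delta)}{1+(1+\kappa)(\iota+\delta)},\qquad H=\frac{\rho\,\iota\sum_k(c_k-c_{k+1})V_k}{1+(1+\kappa)(\iota+\delta)}\in[0,\bar c].\tag{2.2}$$
Since $p_2\ge 0$, we have $\iota+\delta\ge0$. Therefore
$$G=o(L)\quad\Longrightarrow\quad \iota\to0,\quad\delta\to0,\quad G\asymp L(\iota+|\delta|).\tag{2.3}$$

*Remark.* In [2] the first release of a busy period has law $B$ even if the first batch exceeds $L$. If that release is charged at the rate $c_L$, this convention adds $\mathsf P(\varsigma>L)/m$ to $v_L$ and $V_L$. That term vanishes as $L\to\infty$ and does not depend on $B$, so the proofs below are unaffected.

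### 2.2. Properties of the renewal sequence

Let $z_0=\max\{z\in[0,1]:T(z)\le1\}$.

**Lemma 2.2.**

(i) *$W_{n+k+1}\le W_n+(1+\delta W_n)W_k$ for $n,k\ge0$. This holds for every nonnegative sequence $(T_k)$ with $T_0<1$ and sum $1+\delta$.*

(ii) *The sequence $h_n$ is nonincreasing, $1-h_n\le z_0$, and $(1-W_{\lfloor L/4\rfloor}/W_L)^4\le Lh_L$. For $B=D_\rho$, each $h_n$ is nondecreasing in $\rho$.*

(iii) $\displaystyle (W^{(2)}_L)^2-W_LW^{(3)}_L\ge\Big(\sum_{L/2<j\le L}u_jW_{L-j}\Big)^2.$

The proof is given in Section 8.

For $B=D_\rho$, write $\partial=d/d\rho$. Since $\partial T=KA$, we have
$$\partial W=KAW^{(2)},\qquad \partial V=zK^2AW^{(2)}=\frac{Av^2}{z(1-z)},\qquad \partial^2V=2zK^3A^2W^{(3)}-zK^3Au^2.\tag{2.4}$$

**Lemma 2.3.** *For $B=D_\rho$ we have $-1\le\partial\iota\le0$. As $L\to\infty$ and $\rho\to1$,*
$$(1-o(1))\,(V_{\lfloor L/3\rfloor}/V_L)^2\le-\partial\iota\le2V_{\lceil L/2\rceil}/V_L .$$

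*Proof.* By (2.4), $\partial V_L=\sum_j\mathsf P(\xi=j)\sum_{i+k\le L+1-j}v_iv_k$, and $v_0=0$. The inner sum is at most $V_L^2$ and at most $2V_{\lceil L/2\rceil}V_L$. For $j\le L/3$ it is at least $V_{\lfloor L/3\rfloor}^2$. ∎

### 2.3. Comparison with deterministic release

Let $B$ have load $\rho$, and put $D=D_\rho$, $\Delta_k=V^D_k-V^B_k$ and $\omega=u^Bu^D$.

**Lemma 2.4.** *We have $T^B\le T^D$ on $[0,1]$, $W_n^B\le W_n^D$, and*
$$\Delta_k=\sum_{j\le k}g_j\omega_{k-j}\qquad\text{with } g_j\ge0 .$$
*Suppose that $B\ne D$, $\rho\le2$, and $L$ exceeds a constant depending only on the input. Then*
$$\gamma:=\sum_{j\le L/2}g_j>0,\qquad \sum_{j\le L}g_j\le(2+16m)\gamma .$$

The proof is given in Section 8. Subtracting the identities (2.1) for $B$ and $D$ gives
$$Z^B\,[J_L(B)-J_L(D)]=\Delta_L\big[(\rho+\kappa\delta)J_L(D)-bL\delta\big]-\rho\sum_{k=1}^L(c_k-c_{k+1})\Delta_k.\tag{2.5}$$
The last sum is the saving in water costs that randomness produces.

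## 3. Main result

### 3.1. Conditions

**Condition 3.1.** $\mathsf E\varsigma^2=\infty$, and every law in $\mathcal B$ is admissible.

**Condition 3.2.** $\mathsf E\varsigma^2<\infty$, the function $c$ is convex, and every law in $\mathcal B$ is admissible.

**Condition 3.3.** $\mathsf E\varsigma^2<\infty$. The admissible laws form a fixed class $\mathcal B_0\subset\mathcal B$ on which $\sigma^2$ is uniformly integrable, and which contains $D_\rho$ for all $\rho$ near $1$.

A bound on third moments, as in [2], implies uniform integrability.

### 3.2. Limiting objective functions

Put $\varphi(t)=1-K(e^{-t})+t/2$ and $\varepsilon_L=\varphi(1/L)$. Since $1-K(e^{-1/L})=m^{-1}\mathsf E\sum_{0\le k<\varsigma}(1-e^{-k/L})$, we have
$$\varepsilon_L\to0,\qquad L\varepsilon_L\asymp\mathsf E[\varsigma\min(\varsigma,L)].$$

Let $e_\theta(x)=\int_0^xe^{\theta y}dy$. If $\mathsf E\varsigma^2<\infty$, put $s=\mathsf E\varsigma^2/(2m)$, so that $\varphi(t)\sim st$. For $s'\ge s$ define
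$$\Psi_{s'}(\theta)=\frac{s'(a+be^\theta)+\int_0^1c(x)e^{\theta x}dx}{e_\theta(1)},\qquad\Psi=\Psi_s .$$
For $0<\beta\le1$ define
$$\mathcal E_\beta(\theta)=\sum_{k\ge0}\frac{\theta^k}{\Gamma(1+\beta+\beta k)},\qquad\Phi_\beta(\theta)=\frac{a+b}{\mathcal E_\beta(\theta)}+b\theta .$$
For $\beta=0$, read $1/\mathcal E_0(\theta)$ as $(1-\theta)^+$.

### 3.3. Formulation of the main result

**Theorem 3.4.** *Assume one of Conditions 3.1–3.3. For all sufficiently large $L$, the function $J_L$ attains its minimum $J_L^*$ at exactly one admissible law. This law is deterministic, and its load $\rho_L$ and cost satisfy*
$$\rho_L-1=O(\varepsilon_L),\qquad J_L^*\asymp\mathsf E[\varsigma\min(\varsigma,L)].$$

(i) *Under Condition 3.2 or 3.3, $\Psi$ has a unique minimizer $\theta^*$, and*
$$L(\rho_L-1)\to s\theta^*,\qquad J^*_L\to\Psi(\theta^*).$$
*The sign of $\theta^*$, including the value zero, is that of*
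$$s(a-b)+\int_0^1(1-2x)c(x)\,dx.\tag{3.1}$$

(ii) *Under Condition 3.1, suppose also that $\varphi$ is regularly varying at $0$ with index $\beta\in[0,1]$. Then $\Phi_\beta$ has a unique minimizer $\theta_\beta$, and*
$$(\rho_L-1)/\varepsilon_L\to\theta_\beta,\qquad J_L^*\sim L\varepsilon_L\Phi_\beta(\theta_\beta).$$
*The sign of $\theta_\beta$ is that of*
$$\frac ab+1-\frac{\Gamma(1+2\beta)}{\Gamma(1+\beta)^2}.\tag{3.2}$$

For example, let $\mathsf P(\varsigma>x)$ be regularly varying with index $-\alpha$, where $1<\alpha<2$. Karamata's theorems give $\beta=\alpha-1$ and $\varepsilon_L\sim\Gamma(2-\alpha)L\,\mathsf P(\varsigma>L)/(\beta m)$.

The next theorem shows that convexity cannot be omitted from Condition 3.2, nor uniform integrability from Condition 3.3.

**Theorem 3.5.** *Let $\mathsf E\varsigma^2<\infty$ and $c(x)=1-(x-2/3)^+$. There are $j_1,j_2>0$ and two-point laws $B_L$ such that, for every class $\mathcal B_0$ as in Condition 3.3,*
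$$\lim_{L\to\infty}J_L(B_L)<1\le\lim_{L\to\infty}\min_{B\in\mathcal B_0}J_L(B).$$

We do not determine the optimum over all of $\mathcal B$ when the variance is finite and $c$ is not convex. Nor do we give an explicit bound for "sufficiently large $L$".

## 4. Asymptotic theorems for the stationary probabilities

From now on $L\to\infty$, possibly along a subsequence, and $B$ may depend on $L$. By Lemma 2.1, it is enough to study $V$.

We use the extended continuity theorem [8, XIII.1, Theorem 2a]. It states that if the Laplace transforms of measures on $[0,\infty)$ converge for all large arguments, then the limit is the transform of a measure, and the distribution functions converge at its continuity points.

If $\sigma^2$ is uniformly integrable, expanding $A$ to second order gives, uniformly as $z\uparrow1$,
$$1-T(z)=-\delta+\rho(1-K(z))+(1-z)\big(\tfrac12\mathsf E\sigma^2+o(1)\big).\tag{4.1}$$

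**Theorem 4.1.** *Let $\mathsf E\varsigma^2<\infty$ and let $\sigma^2$ be uniformly integrable. Suppose that $\operatorname{Var}\sigma\to2(s'-s)$ and $L\delta\to s'\theta$. Then, for each $r\ge0$ and uniformly in $x\in[0,1]$,*
$$L^{-r-1}W^{(r+1)}_{\lfloor xL\rfloor}\to\frac{1}{r!\,(s')^{r+1}}\int_0^xy^re^{\theta y}dy .$$

*Proof.* By (4.1), $L(1-T(e^{-t/L}))\to s'(t-\theta)$. Apply the continuity theorem to the measures with generating functions $(u/L)^{r+1}$. ∎

**Theorem 4.2.** *Let $\varphi$ be regularly varying with index $\beta\in[0,1]$, let $B=D_\rho$, and let $\delta/\varepsilon_L\to\theta$. Then $\iota/\varepsilon_L\to1/\mathcal E_\beta(\theta)$. If $\beta>0$, then $\mathcal E_\beta(\theta)>0$ and*
$$\varepsilon_L^{r+1}W_L^{(r+1)}\to\frac1{r!}\frac{d^r}{d\theta^r}\mathcal E_\beta(\theta).$$

*Proof.* By (4.1), $(1-T(e^{-t/L}))/\varepsilon_L\to t^\beta-\theta$, and $K(e^{-t/L})\to1$. For $\beta>0$, the function $(t^\beta-\theta)^{-1}$ is the Laplace–Stieltjes transform of $x^\beta\mathcal E_\beta(\theta x^\beta)$. The latter is therefore nondecreasing, and it is positive near $0$. Differentiation in $\theta$ inverts the higher powers of the transform.

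For $\beta=0$ and $\theta<1$, the limiting measure is an atom of mass $1/(1-\theta)$ at $0$. The case $\theta\ge1$ follows because $\iota$ is nonincreasing in $\rho$. ∎

**Lemma 4.3.** *For $B=D_1$ we have $\iota\asymp\varepsilon_L$.*

*Proof.* By Lemma 2.2(i), any $k+1$ consecutive terms of $(u_n)$ have sum at most $W_k$. Hence $W_L\asymp u(e^{-1/L})$, and $u(e^{-1/L})\sim1/\varepsilon_L$ by (4.1). Also $W_L\ge V_L\ge(1-o(1))W_{\lfloor L/2\rfloor}\ge(\frac12-o(1))W_L$. ∎

**Lemma 4.4.** *Let $\mathsf E\varsigma^2=\infty$, $\rho\to1$ and $D=D_\rho$.*

(i) *For the law $D$, $\sum_{j\le n}u_jz_0^j=o(n)$ as $n\to\infty$ and $\rho\to1$ jointly.*

(ii) *Suppose that $Lh^D_L$ is bounded. For every $B$ with load $\rho$, and uniformly in $n\le L$, we have $u_n^B=O(1)$ and $W_n^B=O(W^B_{\lfloor n/2\rfloor})$. Moreover, $W_L^D=o(L)$, and $u_n^D\to0$ as $n\to\infty$ with $n\le L$.*

The proof is given in Section 8.

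**Lemma 4.5.** *Let $B=D_\rho$ with $\rho\to1$, and suppose that $\max_{n\le L}u_n$ is bounded. Then $M:=W_L\to\infty$ and, uniformly in $n\le L$,*
$$\partial^rV_n=r!\,W_n^{(r+1)}+o(M^{r+1}),\qquad r=0,1,2 .$$

*Proof.* For fixed $N$, the value $W_N$ tends to its value at $\rho=1$, which is unbounded in $N$. So $M\to\infty$. On $[0,L]$, the sequence $W^{(r+1)}$ is at most $M^{r+1}$ and has increments $O(M^r)$. Convolution with a tight family of probability distributions therefore changes it by $o(M^{r+1})$. Now use $V=zKW$ and (2.4), whose last term has coefficients $O(M)$. ∎

## 5. Derivations for the objective function

### 5.1. Limits and their minimizers

**Proposition 5.1.** *Suppose that $L\delta\to C$ and $W_{\lfloor xL\rfloor}/L\to w(x)$ on $[0,1]$, with $w(1)>0$. Then $\max_{n\le L}u_n$ is bounded, and*
$$J_L(B)\to\frac{a+b}{w(1)}+bC+\frac1{w(1)}\int_0^1c\,dw.\tag{5.1}$$
*Under the assumptions of Theorem 4.1, the limit is $\Psi_{s'}(\theta)$.*

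*Proof.* Lemma 2.2(i) with $k=0$ bounds $u_n$, and hence $v_n$. Thus $w$ is Lipschitz, and $V_{\lfloor xL\rfloor}/L\to w(x)$ uniformly. The bounded functions $v_{\lceil xL\rceil}$ converge weakly to $w'$, while $c_{\lceil xL\rceil}\to c(x)$ in $L^1$. So $L^{-1}\sum c_kv_k\to\int c\,dw$. Substitute in (2.2). ∎

**Lemma 5.2.** *The function $\Psi_{s'}$ has a unique minimizer. Its second derivative is positive there, and the sign of the minimizer is given by (3.1) with $s'$ in place of $s$. The function $\Phi_\beta$ has a unique minimizer, whose sign is given by (3.2).*

*Proof.* We have $\Psi_{s'}(\theta)\ge s'\max(-a\theta,b\theta)$, so a minimizer exists. We use the classical sign-change argument for exponential sums. Let $\theta$ be a critical point with value $y$. Let $\mu$ be the signed measure with density $c-y$ on $(0,1)$, an atom $s'a$ at $0$, and an atom $s'b$ at $1$. Then $\int e^{\theta x}d\mu=\int xe^{\theta x}d\mu=0$.

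In particular, $c<y$ on a set of positive measure. Choose $x_0$ with $c\ge y$ on $(0,x_0)$ and $c<y$ on $(x_0,1)$. Then
$$e_\theta(1)\Psi_{s'}''(\theta)=\int x^2e^{\theta x}d\mu=\int(x-x_0)(x-1)e^{\theta x}d\mu>0 .$$
Every critical point is thus a strict local minimum, so there is only one. Expression (3.1), with $s'$ in place of $s$, equals $-2\Psi_{s'}'(0)$.

Now let $\beta>0$, and take any input to which Theorem 4.2 applies with this index. That theorem and Lemma 2.2(iii) give $2(\mathcal E_\beta')^2\ge\mathcal E_\beta\mathcal E_\beta''$, so $\Phi_\beta$ is convex. The inequalities $\iota\ge0$ and $\iota+\delta\ge0$ give $\Phi_\beta(\theta)\ge\max(-a\theta,b\theta)$. Being also analytic, $\Phi_\beta$ has a unique minimizer. Its sign follows from
$$\Phi_\beta'(0)=b-(a+b)\Gamma(1+\beta)^2/\Gamma(1+2\beta).$$
For $\beta=0$, the minimizer is $1$ by inspection. ∎

*Remark.* These two statements already solve the problem of [2] for a prescribed family, with uniformly integrable second moments and no Cramér-type condition. For $C=s'\theta>0$, the function $\Psi_{s'}$ agrees with [2, (3.1)–(3.2)]. For $C<0$ it corrects [2, (3.3)], which is unbounded as $C\uparrow0$.

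### 5.2. Nearly optimal laws

The next two propositions are proved in Section 8.

**Proposition 5.3.** *Let $\mathsf E\varsigma^2<\infty$, and suppose that $c$ is convex or that $\sigma^2$ is uniformly integrable. If $\limsup J_L(B)\le\Psi(\theta^*)$, then $L\delta\to s\theta^*$ and $W_{\lfloor xL\rfloor}/L\to e_{\theta^*}(x)/s$ uniformly on $[0,1]$.*

**Proposition 5.4.** *Let $\mathsf E\varsigma^2=\infty$. If $G(D_\rho)\le\inf_rG(D_r)+\bar c$, then $\rho\to1$ and $Lh_L^{D_\rho}\asymp1$.*

## 6. Solution of the control problem

### 6.1. Preliminaries

By Lemma 4.3 and (2.2), $J_L(D_1)=O(L\varepsilon_L)=o(L)$. By (2.3), every law that does at least as well has $\iota\to0$ and $\delta\to0$. Since $J_L(D_\rho)$ is continuous in $\rho$, the minimum
$$J^0_L=\min_{\rho>0}J_L(D_\rho)$$
is attained for large $L$, and every minimizing law is admissible. If $\mathsf E\varsigma^2<\infty$, then $\limsup J_L^0\le\Psi(\theta^*)$ by Proposition 5.1.

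### 6.2. The optimal law is deterministic

Suppose that, along a subsequence, there are admissible nondeterministic laws $B$ with $J_L(B)\le J_L^0$. Let $D=D_\rho$ have the same load. We show that the right side of (2.5) is eventually positive. This gives the contradiction $J_L(B)>J_L(D)\ge J^0_L$.

**Finite variance.** Write $\theta=\theta^*$. By Proposition 5.3 and Theorem 4.1, both $W^B_{\lfloor xL\rfloor}/L$ and $W^D_{\lfloor xL\rfloor}/L$ tend to $e_\theta(x)/s$. Both sequences are log-concave by Lemma 2.2(ii), and convergence of concave functions to a differentiable limit implies convergence of slopes. Hence $u^B_n$ and $u^D_n$ tend to $e^{\theta x}/s$ whenever $n/L\to x\in(0,1)$.

These sequences are bounded by Proposition 5.1. Therefore, uniformly in $n\le L$,
$$\omega_n=Ls^{-2}e^\theta f(n/L)+o(L),\qquad f(x)=xe^{\theta(x-1)} .$$
For $0\le y\le x\le1$ we have $f(x-y)\le f(x)f(1-y)$. Lemma 2.4 now gives
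$$\Delta_k\le f(k/L)\Delta_L+o(L\gamma),\qquad\Delta_L\gtrsim L\gamma>0,$$
uniformly in $k\le L$. Also $J_L(D)\to\Psi(\theta)$, and $\sum_k(c_k-c_{k+1})f(k/L)\to\int_0^1cf'dx$. So the right side of (2.5), divided by $\Delta_L$, has lower limit at least
$$\int_0^1(\Psi(\theta)-c(x))f'(x)\,dx-bs\theta.\tag{6.1}$$
The definition of $\Psi$ and the equation $\Psi'(\theta)=0$ give
$$\int_0^1(\Psi(\theta)-c)e^{\theta x}dx=s(a+be^\theta),\qquad\int_0^1(\Psi(\theta)-c)\,xe^{\theta x}dx=sbe^\theta .$$
Since $f'(x)=(1+\theta x)e^{\theta(x-1)}$, expression (6.1) equals $s(ae^{-\theta}+b)>0$.

**Infinite variance.** For $\delta$ near $0$, the function $G$ increases with $\iota$. By Lemma 2.4,
$$G(D)\le G(B)\le J_L^0\le\inf_rG(D_r)+\bar c .$$
Thus $J_L(D)=o(L)$, and $Lh_L^D\asymp1$ by Proposition 5.4. So Lemma 4.4(ii) applies. For $L/2\le n\le L$,
$$\omega_n\ge h_L^D\sum_{j\le n}u_j^BW^D_{n-j}\ge h_L^DW^B_{\lfloor L/4\rfloor}W^D_{\lfloor L/4\rfloor}\gtrsim W_L^BW_L^D/L .$$
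For all $n\le L$ and any fixed $N$,
$$\omega_n\le W_N^D\max_{j\le L}u_j^B+W_L^B\max_{N<i\le L}u_i^D .$$
Since $W_L^B\ge V_L^B\to\infty$, letting first $L$ and then $N$ tend to infinity gives $\max_{n\le L}\omega_n=o(W_L^B)$. By Lemma 2.4, $\Delta_L>0$ and
$$\max_{k\le L}\Delta_k=o(L/W_L^D)\,\Delta_L .$$
On the other hand, (2.1) gives
$$(\rho+\kappa\delta)J_L(D)-bL\delta\ge\frac{(a+b)L-(1+\kappa)J_L(D)}{V_L^D}\gtrsim\frac L{W_L^D}.$$
The weights $c_k-c_{k+1}$ are nonnegative and have sum at most $\bar c$. So the right side of (2.5) is eventually positive.

In both cases it follows that, for large $L$, the minimum $J_L^*=J_L^0$ is attained, and only by deterministic laws.

### 6.3. Uniqueness of the solution

Suppose that there are two optimal loads along a subsequence. We show that $\partial^2J_L(D_\rho)>0$ on the interval between them, which is impossible. Let $\rho$ be any sequence of loads in these intervals.

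**Finite variance.** Write $\rho=1+s\theta/L$. By Proposition 5.3, $\theta\to\theta^*$. By (2.2), $J_L$ is a fixed smooth function of $\theta$, $1/L$, $V_L/L$ and $\sum_k(c_k-c_{k+1})V_k/L$.

By Theorem 4.1 and Lemma 4.5, the last two quantities and their first two $\theta$-derivatives converge to those of $e_\theta(1)/s$ and $\int_0^1ce^{\theta x}dx/s$. Hence $d^2J_L/d\theta^2\to\Psi''(\theta^*)>0$.

**Infinite variance.** Proposition 5.4 applies at both endpoints, and $h_L$ is monotone in $\rho$. So $Lh_L\asymp1$ throughout the interval. By Lemmas 4.4 and 4.5, $M=W_L$ satisfies $M\to\infty$ and $M=o(L)$. Moreover,
$$\sum_{L/2<j\le3L/4}u_jW_{L-j}\gtrsim Lh_LW_{\lfloor L/2\rfloor}W_{\lfloor L/4\rfloor}\gtrsim M^2 .$$
Lemmas 2.2(iii) and 4.5 therefore give
$$\partial^2\iota=\frac{2(\partial V_L)^2-V_L\,\partial^2V_L}{V_L^3}\asymp M .$$
We also have $|\partial\iota|\le1$, $\iota\sim1/M$ and $\partial^rV_k=O(M^{r+1})$. Differentiating (2.2) twice yields
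$$\partial^2G=L\big[(a+b+o(1))\,\partial^2\iota+O(1)\big]\gtrsim LM,\qquad\partial^2H=O(M^2).$$
Since $M=o(L)$, the sum is positive.

### 6.4. Asymptotics of the optimal solution

We have $J_L^*=O(L\varepsilon_L)$, so $\rho_L-1=O(\varepsilon_L)$ by (2.3). Lemmas 4.3 and 2.3 and relation (2.3) give the lower bound
$$\varepsilon_L\asymp\iota(D_1)\le\iota(D_{\rho_L})+|\rho_L-1|\lesssim J_L^*/L .$$
Part (i) follows from Propositions 5.1 and 5.3 and Lemma 5.2.

In part (ii), $L\varepsilon_L\to\infty$ while $H\le\bar c$. By Theorem 4.2, $J_L(D_\rho)/(L\varepsilon_L)\to\Phi_\beta(\theta)$ whenever $\delta/\varepsilon_L\to\theta$. Every limit point of the bounded sequence $(\rho_L-1)/\varepsilon_L$ therefore minimizes $\Phi_\beta$, and Lemma 5.2 applies. Theorem 3.4 is proved. ∎

## 7. Examples

### 7.1. Linear costs

If $c$ decreases linearly from $\bar c$ to $\underline c$, Theorem 3.4 applies to the whole class $\mathcal B$, for every input with finite mean. For finite variance, (3.1) becomes $s(a-b)+(\bar c-\underline c)/6$. The numerical example of [2] has $s=\rho_2=1/2$, $j_1=1$, $\bar c=2$ and $\underline c=1$. The optimal drift then vanishes exactly at $j_2=4/3$; the value computed there is $1.34$.

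### 7.2. Concave costs: proof of Theorem 3.5

Fix a large number $n$, and put $p=e^{-n/5}$. Choose $j_1,j_2$ so that $a=e^{-n/4}$ and $b=e^{n/6}$. The weighted arithmetic–geometric mean inequality gives $a+be^\theta\ge e^{n/36}e^{2\theta/3}$. Hence, for large $n$ and all $\theta$,
$$s(a+be^\theta)\ge\max(e^{2\theta/3},e^\theta)\ge\int_0^1(x-2/3)^+e^{\theta x}dx .$$
Thus $\Psi\ge1$, and Theorem 3.4(i) gives the second inequality of Theorem 3.5.

Let $\nu=4snp/3$. Under $B_L$, let $\sigma=3L/4$ with probability $\nu/L^2$, and let $\sigma=1-sn/L$ otherwise. Then $L\delta\to C=-sn(1-p)$. Applying (4.1) to the second atom, we get
$$L(1-T(e^{-t/L}))\to s(t+n)-\nu\,\frac{1-e^{-3t/4}}t .$$
The reciprocal of the right side equals $\mathsf Ee^{-tX}/|C|$, where, as in [6],
$$X=E_0+\sum_{i=1}^N(E_i+U_i).$$
Here all variables are independent, $E_i$ is exponential with rate $n$, $U_i$ is uniform on $[0,3/4]$, and $\mathsf P(N\ge k)=p^k$. Proposition 5.1 applies with $w(x)=\mathsf P(X\le x)/|C|$. It gives
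$$\mathsf P(X\le1)\big(\lim J_L(B_L)-1\big)=|C|\big(a+b\,\mathsf P(X>1)\big)-\mathsf E[(X-2/3)^+;X\le1].$$
As $n\to\infty$,
$$\mathsf P(X>1)\le e^{-n}+p(1+n/4)e^{-n/4}+p^2=O(p^2).$$
So the first term on the right is $O(npe^{-n/30})=o(p)$. The subtracted term is at least
$$p(1-p)\,\mathsf P(E_0+E_1\le1/4)\,\mathsf E(U_1-2/3)^+\sim p/216 .$$
The difference is negative for large $n$. ∎

## 8. Proofs

### Proof of Lemma 2.2

(i) Let $u_{\le n}=\sum_{j\le n}u_jz^j$ and $Q=1-(1-T)u_{\le n}$. The coefficients of $Q$ vanish up to degree $n$, are nonnegative, and have sum $1+\delta W_n$. Since $u-u_{\le n}=Qu$, summing the coefficients up to degree $n+k+1$ proves (i).

(ii) The identity $(A-z)W=1$ gives $W_n=\mathsf EW_{n+1-\xi}$ for $n\ge0$, where $W$ vanishes at negative indices. Consider the random walk from $0$ with steps $1-\xi$. By optional stopping,
$$\psi(n,k):=1-W_n/W_{n+k}$$
is the probability that the walk falls below $-n$ before reaching $k$.

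Thus $h_n=\psi(n-1,1)$ is nonincreasing in $n$. For $D_\rho$ it is nondecreasing in $\rho$, by a monotone coupling of the steps. The ratios $W_{n-1}/W_n=1-h_n$ increase to the radius of convergence of $W$, which is $z_0$.

Applying the strong Markov property at successive falls gives $\psi(n,k)^4\le\psi(4n+3,k)$. Take $n=\lfloor L/4\rfloor$ and $k=L-n$. Then $\psi(4n+3,k)\le\sum_{i=1}^kh_{4n+3+i}\le Lh_L$.

(iii) Put $r_n=W_n^{(2)}/W_n=\sum_{j\le n}u_jW_{n-j}/W_n$, and let $\Sigma$ be the sum in the statement. By (ii), each ratio $W_{n-j}/W_n$ is nondecreasing in $n$. Hence $r_n$ is nondecreasing, and $r_L-r_n\ge\Sigma/W_L$ for $n<L/2$. Therefore
$$(W_L^{(2)})^2-W_LW_L^{(3)}=W_L\sum_{j\le L}u_jW_{L-j}(r_L-r_{L-j})\ge\Sigma^2.\qquad∎$$

### Proof of Lemma 2.4

Let $\Lambda(r)=\mathsf E(\sigma-r)^+-(\rho-r)^+$, which is nonnegative. Taylor's formula in $r$ gives
$$A^B-A^D=(1-z)^2K^2\int_0^\infty\Lambda(r)A_r\,dr .$$
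Hence $T^D-T^B=(1-z)K^2\int\Lambda A_r\,dr$. Since $u^D-u^B=(T^D-T^B)\omega$, the first assertions follow, with
$$g=zK^3\int_0^\infty\Lambda(r)A_r\,dr .$$

Let $Y_r$ have generating function $zK^3A_r$, so that $\sum_{j\le n}g_j=\int\Lambda(r)\mathsf P(Y_r\le n)\,dr$. For large $L$, the law of large numbers gives $\mathsf P(Y_r\le L/2)\ge1/2$ for all $r\le L/4$. Thus $\gamma\ge\frac12\int_0^{L/4}\Lambda$. This is positive, because $\Lambda$ is continuous and $\Lambda(\rho)>0$ when $B\ne D$.

The variable $Y_r-1$ dominates a Poisson variable with mean $r/m$, so $\int_0^\infty\mathsf P(Y_r\le L)\,dr\le mL$. Also, $\Lambda$ is nonincreasing on $[2,\infty)$. For $L\ge16$ we conclude that
$$\sum_{j\le L}g_j\le\int_0^{L/4}\Lambda+mL\,\Lambda(L/4)\le(1+8m)\int_0^{L/4}\Lambda.\qquad∎$$

### Proof of Lemma 4.4

(i) Put $z_1=z_0e^{-1/n}$. By convexity of $T$,
$$\sum_{j\le n}u_jz_0^j\le\frac e{1-T(z_1)}\le\frac e{(z_0-z_1)T'(z_1)} .$$
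For each fixed $z<1$, the value $T(z)$ converges to its value at $\rho=1$, which is less than $1$. So $z_0\to1$, and hence $z_1\to1$. At $\rho=1$ we have $T'(1)=\frac12\mathsf E\xi(\xi-1)=\infty$. Fatou's lemma gives $T'(z_1)\to\infty$, which proves (i).

(ii) Let $z_0$ be the value for $D$. Since $z_0\ge1-h_L^D$, the quantity $z_0^{-L}$ is bounded. The sequence $T_k^Bz_0^k$ has sum at most $1$ by Lemma 2.4, and its renewal sequence is $u_n^Bz_0^n$. By Lemma 2.2(i), the partial sums of this renewal sequence satisfy $\widetilde W_{n+k+1}\le\widetilde W_n+\widetilde W_k$. Taking $k=0$, and then $k=n$, gives the two bounds for $B$.

For $D$, part (i) gives $W_n=o(n)$ as $n\to\infty$ with $n\le L$. Furthermore,
$$\tfrac n2h_n\le\sum_{n/2<i\le n}h_i\le\log\big(W_n/W_{\lfloor n/2\rfloor}\big)=O(1).$$
Hence $u_n=O(W_n/n)\to0$. ∎

### Proof of Proposition 5.3

By (2.3), $L\delta$ and $L\iota$ are bounded. It suffices to prove the claim along a further subsequence of any given subsequence. We may therefore assume that $L\delta\to C$.

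If $\sigma^2$ is uniformly integrable, we may also assume that $\operatorname{Var}\sigma\to2(s'-s)$. Then $J_L(B)\to\Psi_{s'}(C/s')$. Since $\Psi_{s'}$ increases strictly with $s'$, we must have $s'=s$ and $C=s\theta^*$. Theorem 4.1 completes this case.

Now let $c$ be convex, and put $\theta=C/s$.

*Step 1: the limit is subadditive after a change of variable.* Lemma 2.4 and Theorem 4.1 give $W_{\lfloor xL\rfloor}\le L(e_\theta(x)/s+o(1))$. By Lemma 2.2(i), $u_n$ is bounded for $n\le L$. So we may assume that $W_{\lfloor xL\rfloor}/L\to w(x)$ uniformly, where $w$ is continuous, $w(1)>0$, and $0\le sw\le e_\theta$.

Write $sw(x)=e_\theta(S(x))$. Then $S$ is continuous and nondecreasing, and $0\le S(x)\le x$. Lemma 2.2(i) gives
$$w(x+y)\le w(x)+w(y)+Cw(x)w(y).$$
Since $e_\theta(x+y)=e_\theta(x)+e_\theta(y)+\theta e_\theta(x)e_\theta(y)$, the function $S$ is subadditive. Put $\tau=S(1)\in(0,1]$. Subadditivity implies
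$$y-(1-\tau)\le S(y)\le y.\tag{8.1}$$
With $F=w/w(1)$, Proposition 5.1 gives
$$\lim J_L(B)=s\Big(\frac{a+b}{e_\theta(\tau)}+b\theta\Big)+\int_0^1c\,dF.\tag{8.2}$$
If $\tau=1$, then $S(y)=y$ and the limit is $\Psi(\theta)$. So $\theta=\theta^*$, as required. It remains to exclude $\tau<1$.

*Step 2: an integral inequality.* Let $R(y)=S(y)-\tau y$ and $I(x)=\int_0^xR$. We claim that $I\ge0$ on $[0,1]$.

Otherwise, let $x>0$ be the least minimizer of $I$. Put $k=\lfloor1/x\rfloor$ and $x'=1/k-x$, so that $0\le x'<x$. The function $R$ is subadditive and $R(1)=0$. Hence
$$R(y)+R(1/k-y)\ge R(1/k)\ge R(1)/k=0,\qquad x'\le y\le x .$$
Integration gives $I(x')\le I(x)$, a contradiction.

We shall use the following fact twice. If all the integrals $\int_0^x$ of a function are nonnegative, this remains true after multiplication by a nonnegative nonincreasing integrable weight. Indeed, such a weight is a mixture of indicators of initial intervals.

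*Step 3: a better deterministic law.* Let $\tau<1$, and put $F_\vartheta(y)=e_\vartheta(y)/e_\vartheta(1)$. We find $\vartheta$ such that the first term of (8.2) strictly exceeds $s\big((a+b)/e_\vartheta(1)+b\vartheta\big)$, and
$$\int_0^x(F-F_\vartheta)\,dy\ge0\qquad\text{for all }x\in[0,1].\tag{8.3}$$

If $\theta\le0$, take $\vartheta=\theta\tau$. Since $e_\theta(\tau)=\tau e_\vartheta(1)$, the first term of (8.2) is $1/\tau$ times the corresponding positive term for $\vartheta$. Concavity of $e_\theta$ gives
$$e_\theta(\tau)\,(F-F_\vartheta)(y)=e_\theta(S(y))-e_\theta(\tau y)\ge e^{\theta S(y)}R(y).$$
The weight $e^{\theta S}$ is nonincreasing, so (8.3) follows from Step 2.

If $\theta>0$, take $\vartheta=\theta$. The first requirement holds because $e_\theta(\tau)<e_\theta(1)$. Put
$$\eta=1-\tau,\qquad P(y)=\frac{y-S(y)}\eta,\qquad \ell=\frac{1-e^{-\theta\eta}}{1-e^{-\theta}} .$$
By (8.1), $0\le P\le1$. The concave function $t^\eta$ lies above its chord on $[e^{-\theta},1]$, so $e^{-\theta\eta P}\ge1-\ell+\ell e^{-\theta P}$. Multiply by $e^{\theta y}$, and use $y-P=R/\eta$ and $e^t\ge1+t$. This yields
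$$e^{\theta S(y)}-1\ge(1-\ell)(e^{\theta y}-1)+\ell\theta R(y)/\eta .$$
Since $(1-\ell)(e^\theta-1)=e^{\theta\tau}-1$, the difference $F-F_\theta$ is at least a positive multiple of $R$. Again (8.3) follows.

Finally, $c$ is convex, nonincreasing and bounded. So $-c'$ is a nonnegative nonincreasing integrable weight, and (8.3) gives
$$\int_0^1c\,d(F-F_\vartheta)=\int_0^1(-c')(F-F_\vartheta)\,dy\ge0 .$$
Thus $\lim J_L(B)>\Psi(\vartheta)\ge\Psi(\theta^*)$, contrary to the hypothesis. ∎

### Proof of Proposition 5.4

All laws in this proof are deterministic. By Lemma 4.3 and (2.3), $\rho\to1$ and $\iota\to0$. Fix $N>\bar c/\min(a,b)$, and consider the loads within $N/L$ of $\rho$. Uniformly on this interval, (2.4) and Lemmas 2.2(ii) and 4.4(i) give
$$0\le\partial\log W_n\le\frac{W_n^{(2)}}{W_n}\le\sum_{j\le L}u_jz_0^j=o(L),\qquad n\le L .$$
So each $W_n$, and hence each $V_n$ with $1\le n\le L$, changes only by a factor $1+o(1)$ on the interval, uniformly in $n$. By (2.2) and Lemma 2.3,
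$$\partial G=L\big[(a+b)\,\partial\iota+b+o(1)\big].$$

Suppose that $Lh_L\to0$ at the load $\rho$, along a subsequence. Lemma 2.2(ii) gives $W_{\lfloor L/4\rfloor}\sim W_L$. Since $V_{\lfloor L/3\rfloor}\ge(1-o(1))W_{\lfloor L/4\rfloor}$ and $V_L\le W_L$, we get $V_{\lfloor L/3\rfloor}\sim V_L$. By Lemma 2.3, $\partial\iota\to-1$ throughout the interval. Hence
$$G(D_{\rho+N/L})=G(D_\rho)-aN+o(1).$$

Suppose instead that $Lh_L\to\infty$ along a subsequence. For $n\le L$ we have $W_{n-1}\le(1-h_L)W_n$, and the same inequality holds for $V$. So $V_{\lceil L/2\rceil}/V_L\to0$. By Lemma 2.3, $\partial\iota\to0$ throughout the interval. Hence
$$G(D_{\rho-N/L})=G(D_\rho)-bN+o(1).$$

Both conclusions contradict the hypothesis. ∎

## References

1. V. M. Abramov, Optimal control of a large dam, *J. Appl. Probab.* 44 (2007), 249–258.
2. V. M. Abramov, Optimal control of a large dam with compound Poisson input and costs depending on water levels, arXiv:1811.03445.
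3. L. N. Andersen and S. Asmussen, Local time asymptotics for centered Lévy processes with two-sided reflection, *Stoch. Models* 27 (2011).
4. O. J. Boxma and J. W. Cohen, Heavy-traffic analysis for the GI/G/1 queue with heavy-tailed distributions, *Queueing Syst.* 33 (1999).
5. M. Brown, Error bounds for exponential approximations of geometric convolutions, *Ann. Probab.* 18 (1990).
6. F. Dufresne and H. U. Gerber, Risk theory for the compound Poisson process that is perturbed by diffusion, *Insurance Math. Econom.* 10 (1991).
7. J. D. Esary, A. W. Marshall and F. Proschan, Shock models and wear processes, *Ann. Probab.* 1 (1973).
8. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
9. K. Kumaran, M. Mandjes and A. Stolyar, Convexity properties of loss and overflow functions, CWI Report PNA-R0207, 2002.
10. A. Kuznetsov, A. E. Kyprianou and V. Rivero, The theory of scale functions for spectrally negative Lévy processes, arXiv:1104.1280.
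11. M. Miyazawa and J. G. Shanthikumar, Monotonicity of the loss probabilities of single server finite queues with respect to convex order of arrival or service processes, *Probab. Engrg. Inform. Sci.* 5 (1991).
12. L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*, Wiley, 1967.
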